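\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\xh}{\widehat{\bm{x}}}
\newcommand{\xs}{\bm{x}^{\sharp}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Optimal Greedy Recovery Under the Sharp RIP Condition, With or Without Partially Known Support Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that a greedy method which adds one index per iteration, and never removes one, recovers sparse signals under the sharp Restricted Isometry Constant (RIC) condition of $\ell_1$-minimization. The method comes from the weighted Basis Pursuit De-Noising (BPDN): every selected index is treated as Partially Known Support Information (PKSI) with a fading weight. Specifically, for any integers $N>k$, the condition $\delta_N<\sqrt{1-k/N}$ guarantees exact recovery of every $k$-sparse signal within $k/(1-\delta_N^2)<N$ iterations, and robust recovery without knowledge of the noise level. Thus $2k-1$ iterations suffice when $\delta_{2k}<1/\sqrt2$. The iteration count, and the condition for finishing in fewer than $N$ iterations, are exactly optimal among deterministic index-selection rules. When a support estimate is given, we determine the optimal count to within one. Up to rounding, the estimate helps precisely when its accuracy exceeds $1-\delta_N^2$. Moreover, the minimizer of the weighted BPDN obeys the same sharp bound on false indices.
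\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} Sensing (CS) \cite{CT,Donoho,FR} studies the reconstruction of a sparse or nearly sparse signal $\xh\in\mathbb{R}^n$ from
\begin{align}\label{model}
\bm b=A\xh+\bm z,
\end{align}
where $A\in\mathbb{R}^{m\times n}$ is known and $\bm z$ is noise. For convex methods, the deterministic theory is very precise. Cai and Zhang \cite{CZ} proved that $\ell_1$-minimization recovers all $k$-sparse signals if the RIC of $A$ satisfies
\begin{align}\label{CZ}
\delta_{tk}<\sqrt{1-1/t},
\end{align}
and that this bound is sharp for every $t\ge4/3$. The counterexample for $t=2$ is due to Davies and Gribonval \cite{DG}.

When an estimate $K$ of the support $E$ of $\xh$ is at hand, it can be exploited through the weighted norm $\|\bm x\|_{\bm w,1}=\sum_iw_i|x_i|$, see \cite{VL,FMSY}. The usual choice is
\begin{align}\label{binary}
w_i=w\in[0,1]\ \text{ for } i\in K,\qquad w_i=1\ \text{ for } i\notin K.
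\end{align}
Write $|E|=k$, $|K|=\rho k$ and $|E\cap K|=\alpha\rho k$, so that $\alpha$ is the accuracy of this PKSI, and put $\chi=1+\rho-2\alpha\rho$. Chen and Li \cite{CL} extended \eqref{CZ} to the constrained weighted model in the form
\begin{align}\label{WW}
\delta_{tk}<\sqrt{\frac{t-d}{t-d+\theta^2}},\qquad d=\max\{1,\chi\},\quad\theta=w+(1-w)\sqrt\chi,
\end{align}
where $d$ is replaced by $1$ if $w=1$. Wang and Wang \cite{WW} then obtained robust recovery under \eqref{WW} for the weighted BPDN
\begin{align}\label{BPDN}
\min_{\bm x\in\mathbb{R}^n}\|\bm x\|_{\bm w,1}+\frac1{2\lambda}\|\bm b-A\bm x\|_2^2.
\end{align}
See also \cite{RYZ} for sharp thresholds for the unweighted penalized model.

These results describe a minimizer, but not the number of steps needed to identify the support. The homotopy method for \eqref{BPDN} changes one index at a time \cite{LARS}. It stops after $k$ steps under a coherence condition \cite{DT}. For general matrices it can take exponentially many steps \cite{MY}, although random perturbation of the matrix gives a polynomial bound \cite{LS}. Orthogonal Matching Pursuit (OMP) only adds indices, but its known guarantees with a constant RIC are far from \eqref{CZ}. It succeeds in $k$ iterations under the sharp condition $\delta_{k+1}<1/\sqrt{k+1}$ \cite{Mo}, in $30k$ iterations if $\delta_{31k}<1/3$ \cite{TZ}, in $12k$ iterations if $\delta_{13k}<1/6$ \cite{FR}, and in $\lceil2.8k\rceil$ iterations if the RIC is sufficiently small \cite{WS}. A count of $(1+\varepsilon)k$ is known for random coefficients \cite{LT}. Hard thresholding pursuit, which also removes indices, works when $\delta_{3k}<1/\sqrt3$ \cite{HTP}, whereas \eqref{CZ} allows $\sqrt{2/3}$.

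In this paper, we ask whether this gap between greedy and convex recovery is necessary, and how many selections PKSI can save. Our starting point is \eqref{BPDN}. We let $\lambda$ decrease, and once an index has been selected we let its weight fade in proportion to $\lambda$. The resulting method, called Fading-Weight Pursuit (FWP), differs from OMP only in how it chooses the next index.

Our main contribution is to close the gap. For all $N>k$, FWP recovers every $k$-sparse signal within $\lfloor k/(1-\delta_N^2)\rfloor$ iterations if
\begin{align}\label{main}
\delta_N<\sqrt{1-k/N}.
\end{align}
This is the sharp OMP condition when $N=k+1$, and the sharp $\ell_1$ condition \eqref{CZ} when $N=tk\ge 4k/3$. To the best of our knowledge, no method that only adds indices was known to reach the latter. We prove the result for arbitrary weights and with noise, and we give a matching lower bound for all deterministic selection rules. The same estimates give a sharp bound on the support of the minimizer of \eqref{BPDN}.

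\section{Notations and Preliminaries}
We fix integers $1\le k<N\le n$ and a weight vector $\bm w\in[0,\infty)^n$. For $S\subseteq[n]=\{1,\dots,n\}$, the vector $\bm h_S$ agrees with $\bm h$ on $S$ and vanishes elsewhere, and $\bm 1_S$ is the indicator vector of $S$. The columns of $A$ are $\bm a_i$, and $P_S$ is the orthogonal projector onto the span of $\{\bm a_i:i\in S\}$. Noise is measured by the seminorm
\begin{align*}
\|\bm z\|_{(N)}=\max_{|T|\le N}\|P_T\bm z\|_2\le\|\bm z\|_2.
\end{align*}

\begin{definition}[\cite{CT}]
The RIC $\delta_N$ of $A$ is the least $\delta\ge0$ such that
\begin{align*}
(1-\delta)\|\bm x\|_2^2\le\|A\bm x\|_2^2\le(1+\delta)\|\bm x\|_2^2
\end{align*}
for all $N$-sparse $\bm x$. If $\delta_N<1$, then $A$ has the Restricted Isometry Property (RIP) of order $N$.
\end{definition}

Throughout, $\delta_N\le\delta<1$, and
\begin{align*}
c=\sqrt{1-\delta^2},\qquad\beta=\delta/c.
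\end{align*}
If $|T|\le N$ and $\supp(\bm g)\subseteq T$, the definition gives, for every $\bm z\in\mathbb{R}^m$,
\begin{align}\label{RIP}
\|(A^\top A\bm g)_T-\bm g\|_2\le\delta\|\bm g\|_2,\qquad
\|(A^\top\bm z)_T\|_2\le\sqrt{1+\delta}\,\|P_T\bm z\|_2.
\end{align}

FWP is stated in Algorithm \ref{alg}. It accumulates the residual correlations $\bm v$ over a time variable $\tau$, and selects $i$ when the accumulated correlation $q_i$ reaches the boundary $\pm w_i\sqrt\tau$. An iteration costs $O(n)$ operations more than an iteration of OMP. Neither $k$ nor the noise level is an input.

\begin{algorithm}[ht]
\caption{Fading-Weight Pursuit}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $\bm b$, $\bm w$, $N$
\STATE $\Lambda\leftarrow\emptyset$, $\bm x\leftarrow\bm0$, $\bm q\leftarrow\bm0$, $\tau\leftarrow0$, $\bm v\leftarrow A^\top\bm b$
\WHILE{$\bm v\ne\bm0$ and $|\Lambda|<N-1$}
\STATE Among the indices with $v_i\ne0$, choose any $i$ that minimizes
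\[s_i=\frac{w_i+\sqrt{w_i^2+4v_i(\tau v_i-q_i)}}{2|v_i|}\]
\STATE $\bm q\leftarrow\bm q+(s_i^2-\tau)\bm v$, then $\tau\leftarrow s_i^2$ and $\Lambda\leftarrow\Lambda\cup\{i\}$
\STATE $\bm x\leftarrow\arg\min\{\|\bm b-A\bm x\|_2:\supp(\bm x)\subseteq\Lambda\}$, $\ \bm v\leftarrow A^\top(\bm b-A\bm x)$
\ENDWHILE
\ENSURE $\xs=\bm x$ and $\Lambda^\sharp=\Lambda$
\end{algorithmic}
\end{algorithm}

We analyze the \emph{full run}, in which the test $|\Lambda|<N-1$ is omitted. The actual run is an initial part of it. Since $\bm v_\Lambda=\bm0$ and a new index has $v_i\ne0$, the selected columns are linearly independent. So the full run stops after some number $J\le n$ of iterations. Let $\Lambda_j$ and $\tau_j$ be the values after $j$ iterations, and put $\tau_{J+1}=\infty$. For $\tau_j<u<\tau_{j+1}$, let $\Lambda(u)=\Lambda_j$, let $\bm x(u)$ be the corresponding iterate, and put
\begin{align*}
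\bm r(u)=\bm b-A\bm x(u),\qquad\bm v(u)=A^\top\bm r(u),\qquad\bm q(\tau)=\int_0^\tau\bm v(u)\,du.
\end{align*}
Then $\bm q(\tau_j)$ is the vector stored by the algorithm. Three lemmas will be used.

\begin{lemma}\label{L1}
The numbers $s_i$ are real, and $0=\tau_0\le\tau_1\le\dots\le\tau_J$. For all $i$ and $\tau\ge0$ we have $|q_i(\tau)|\le w_i\sqrt\tau$, with equality at the time at which $i$ is selected.
\end{lemma}

\begin{remark}[\textbf{Relation to the Weighted BPDN}]
Put $\lambda=\tau^{-1/2}$, and let $\lambda_i$ be its value when $i$ is selected. The average $\bar{\bm x}=\tau^{-1}\int_0^\tau\bm x(u)\,du$ is supported on $\Lambda$ and satisfies
\begin{align*}
|\bm a_i^\top(\bm b-A\bar{\bm x})|\le\lambda w_i\ \ (i\notin\Lambda),\qquad
|\bm a_i^\top(\bm b-A\bar{\bm x})|=\lambda\cdot w_i\lambda/\lambda_i\ \ (i\in\Lambda).
\end{align*}
These are the optimality conditions of \eqref{BPDN} with weights $w_i\lambda/\lambda_i$ on $\Lambda$, except that agreement of signs is not enforced, as in least angle regression \cite{LARS}. Accumulating correlations up to a constant boundary underlies inverse scale space methods \cite{ISS,GISS}. Reducing the penalty on selected indices appears in \cite{AR,FLASH}. The new ingredient is the square-root boundary. By the Cauchy--Schwarz inequality, it makes a selected index carry an energy $\int v_i(u)^2du\ge w_i^2$, whatever the time of its selection.
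\end{remark}

\begin{IEEEproof}
Suppose the claims hold up to $\tau_j$. If $v_i=0$, then $q_i$ stays constant until $\tau_{j+1}$. Otherwise let $\varsigma$ be the sign of $v_i$, and consider the convex quadratic
\begin{align*}
\varphi(s)=\varsigma q_i(\tau_j)+(s^2-\tau_j)|v_i|-w_is.
\end{align*}
We have $\varphi(\sqrt{\tau_j})\le0$. Hence its larger root, which is $s_i$, is real and at least $\sqrt{\tau_j}$, and $\varphi\le0$ on $[\sqrt{\tau_j},s_i]$. Since $\tau_{j+1}=\min_is_i^2$, we get $\varsigma q_i(\tau)\le w_i\sqrt\tau$ on $[\tau_j,\tau_{j+1}]$, with equality at $\tau_{j+1}$ for the selected index. The bound $-\varsigma q_i(\tau)\le w_i\sqrt\tau$ persists because its left-hand side decreases.
\end{IEEEproof}

\begin{lemma}\label{L2}
If numbers $a,\nu\ge0$ and vectors $\bm p,\bm y$ satisfy $(a^2+\|\bm p-\bm y\|_2^2)^{1/2}\le\delta\|\bm y\|_2+\nu$, then $a\le\beta\|\bm p\|_2+\nu/c$.
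\end{lemma}

\begin{IEEEproof}
As $c^2+\delta^2=1$, the square root is at least $ca+\delta\|\bm p-\bm y\|_2\ge ca+\delta\|\bm y\|_2-\delta\|\bm p\|_2$.
\end{IEEEproof}

\begin{lemma}\label{L3}
Assume \eqref{model} with $\supp(\xh)\subseteq E$ and $\|\bm z\|_{(N)}\le\epsilon$. Let $\Lambda=\Lambda_j$ satisfy $|E\cup\Lambda|\le N$, let $\bm r=(I-P_\Lambda)\bm b$, and let $\tau\in[\tau_j,\tau_{j+1}]$ be finite. Then
\begin{align}
\|\bm w_{\Lambda\setminus E}\|_2&\le\beta\|\bm w_E\|_2+\epsilon\sqrt{\frac{\tau}{1-\delta}},\label{false}\\
\tau\left(\|\bm r\|_2^2-\|\bm z\|_2^2\right)&\le\frac{\|\bm w_E\|_2^2}{1-\delta}-\frac{\|\bm w_\Lambda\|_2^2}{1+\delta}.\label{oracle}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $T=E\cup\Lambda$. Let $\ell_i$ be the selection time of $i$ if $i\in\Lambda$, and let $\ell_i=\tau$ otherwise. For all but finitely many $u\in(0,\tau)$, we have $\Lambda(u)\subseteq\Lambda$, and $i\notin\Lambda(u)$ if and only if $u<\ell_i$. Define $\bm p$ and $\bm y$, both supported on $T$, by
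\begin{align*}
p_i=q_i(\ell_i)/\sqrt{\ell_i},\qquad y_i=\sqrt{\ell_i}\,\widehat x_i,
\end{align*}
with $p_i=0$ if $\ell_i=0$. An index selected at time $0$ has weight $0$, by the formula for $s_i$. So Lemma \ref{L1} gives
\begin{align}\label{pw}
|p_i|\le w_i\ \ (i\in T),\qquad|p_i|=w_i\ \ (i\in\Lambda).
\end{align}

\textbf{Step 1}: We begin with an estimate at a single time, of a type used for OMP in \cite{DW}. Fix $u$ as above and write $S=\Lambda(u)$. Then $(I-P_S)A\xh=A\bm g$ for a vector $\bm g$ that is supported on $T$ and agrees with $\xh$ off $S$. Since $(A^\top A\bm g)_S=\bm0$, the first inequality in \eqref{RIP} reads
\begin{align*}
\|(A^\top A\bm g-\xh)_{T\setminus S}\|_2^2+\|\bm g_S\|_2^2\le\delta^2\|\xh_{T\setminus S}\|_2^2+\delta^2\|\bm g_S\|_2^2.
\end{align*}
Both terms in $\bm g_S$ may be dropped because $\delta<1$. Moreover, $\bm r(u)=A\bm g+(I-P_S)\bm z$, and $P_T(I-P_S)\bm z=(I-P_S)P_T\bm z$ has norm at most $\epsilon$. The second inequality in \eqref{RIP} now yields
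\begin{align}\label{single}
\|(\bm v(u)-\xh)_{T\setminus\Lambda(u)}\|_2\le\delta\|\xh_{T\setminus\Lambda(u)}\|_2+\epsilon\sqrt{1+\delta}.
\end{align}

\textbf{Step 2}: We take the $L^2(0,\tau)$ norm of both sides of \eqref{single}. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_0^\tau\|(\bm v(u)-\xh)_{T\setminus\Lambda(u)}\|_2^2\,du
=\sum_{i\in T}\int_0^{\ell_i}(v_i(u)-\widehat x_i)^2du\ge\|\bm p-\bm y\|_2^2,
\end{align*}
while $\int_0^\tau\|\xh_{T\setminus\Lambda(u)}\|_2^2\,du=\|\bm y\|_2^2$. Minkowski's inequality therefore gives
\begin{align*}
\|\bm p-\bm y\|_2\le\delta\|\bm y\|_2+\epsilon\sqrt{(1+\delta)\tau}.
\end{align*}
As $\bm y$ is supported on $E$, we have $\|\bm p-\bm y\|_2^2=\|\bm p_{\Lambda\setminus E}\|_2^2+\|\bm p_E-\bm y\|_2^2$. Lemma \ref{L2} and \eqref{pw} prove \eqref{false}.

\textbf{Step 3}: Put $\bm h=\xh-\bm x(u)$, so that $\bm z=\bm r(u)-A\bm h$. By the RIP, and because $\bm v(u)$ vanishes on $\Lambda(u)$,
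\begin{align*}
\|\bm r(u)\|_2^2-\|\bm z\|_2^2=2\langle\bm v(u),\bm h\rangle-\|A\bm h\|_2^2
\le\sum_{i\in E\setminus\Lambda(u)}\left(2v_i(u)\widehat x_i-(1-\delta)\widehat x_i^{\,2}\right).
\end{align*}
Integration and \eqref{pw} give
\begin{align}\label{upper}
\int_0^\tau\left(\|\bm r(u)\|_2^2-\|\bm z\|_2^2\right)du\le\sum_{i\in E}\left(2p_iy_i-(1-\delta)y_i^2\right)\le\frac{\|\bm w_E\|_2^2}{1-\delta}.
\end{align}
On the other hand, $(I-P_\Lambda)\bm r(u)=\bm r$. Hence \eqref{pw}, the Cauchy--Schwarz inequality and \eqref{RIP} give
\begin{align*}
\frac{\|\bm w_\Lambda\|_2^2}{1+\delta}\le\int_0^\tau\frac{\|\bm v(u)_\Lambda\|_2^2}{1+\delta}\,du\le\int_0^\tau\left(\|\bm r(u)\|_2^2-\|\bm r\|_2^2\right)du.
\end{align*}
Combining this with \eqref{upper} proves \eqref{oracle}.
\end{IEEEproof}

\section{Main Results}
For a set $E$ of size $k$, define
\begin{align*}
\Gamma=\min\{\|\bm w_T\|_2:E\subseteq T,\ |T|=N\},\qquad\gamma=\left(\Gamma^2-\|\bm w_E\|_2^2\right)^{1/2}.
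\end{align*}
Thus $\|\bm w_F\|_2\ge\gamma$ for every $F\subseteq E^c$ of size $N-k$. Our recovery condition is
\begin{align}\label{cond}
\|\bm w_E\|_2<\sqrt{1-\delta^2}\;\Gamma,\qquad\text{or equivalently}\qquad\beta\|\bm w_E\|_2<\gamma.
\end{align}
For unit weights and $\delta=\delta_N$, it is \eqref{main}.

\begin{theorem}\label{T1}
Assume that $\bm b=A\xh$, that $\supp(\xh)\subseteq E$ with $|E|=k$, and that \eqref{cond} holds. Then FWP returns $\xs=\xh$, and
\begin{align}\label{count}
|E\cup\Lambda^\sharp|<N,\qquad\sum_{i\in\Lambda^\sharp\setminus E}w_i^2\le\frac{\delta^2}{1-\delta^2}\sum_{i\in E}w_i^2.
\end{align}
In particular, under \eqref{main}, FWP with unit weights recovers every $k$-sparse signal in at most $\lfloor k/(1-\delta_N^2)\rfloor$ iterations.
\end{theorem}

\begin{remark}[\textbf{Recovery Condition}]
For the weights \eqref{binary} and $N=tk$, we have $\Gamma^2\ge(t-(1-w^2)\rho)k$ and $\|\bm w_E\|_2^2=\psi k$, where $\psi=1-(1-w^2)\alpha\rho$. So \eqref{cond} holds if
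\begin{align}\label{condbinary}
t>(1-w^2)\rho+\frac{1-(1-w^2)\alpha\rho}{1-\delta^2}.
\end{align}
The right-hand side equals
\begin{align*}
1+2w(1-w)(\chi-\sqrt\chi)+\theta^2+(\beta^2-1)\psi.
\end{align*}
The first two terms add up to at most $d$, and $0\le\psi\le\theta^2$, so the sum is at most $d+\max\{1,\beta^2\}\theta^2$. For $\delta=\delta_{tk}$, condition \eqref{WW} reads $t>d+\beta^2\theta^2$. Hence the condition of \cite{CL,WW} implies ours whenever the bound in \eqref{WW} exceeds $1/\sqrt2$. For $w=1$ the two coincide for all $t>1$.
\end{remark}

\begin{remark}[\textbf{Number of Iterations}]
FWP uses $O(mnN)$ arithmetic operations and square roots, regardless of the dynamic range of $\xh$ and of the margin in \eqref{cond}. For any $\varepsilon>0$, fewer than $(1+\varepsilon)k$ iterations recover all $k$-sparse signals if $\delta_{\lceil(1+\varepsilon)k\rceil}<\sqrt{\varepsilon/(1+\varepsilon)}$. The theorem is false for OMP. Take $\xh=(1,1,0,0)^\top$ and
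\begin{align*}
A^\top A=\begin{pmatrix}0.6&0&0.31&0.24\\0&0.6&0.31&0.24\\0.31&0.31&1.4&0\\0.24&0.24&0&1.4\end{pmatrix},
\qquad\delta_4^2=0.4674<\frac12.
\end{align*}
OMP selects $3$ and then $4$, so it needs four iterations. FWP needs three.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
In the full run, $|\Lambda_j\setminus E|$ starts at $0$ and grows by at most one per iteration. If it reached $N-k$, then \eqref{false} with $\epsilon=0$ would give $\gamma\le\beta\|\bm w_E\|_2$, contrary to \eqref{cond}. Hence $|E\cup\Lambda_J|<N$, and the actual run is the full run. At its end $\bm v=\bm0$, so
\begin{align*}
\|A(\xh-\xs)\|_2^2=\langle\bm v,\xh-\xs\rangle=0,
\end{align*}
and $\xs=\xh$ by the RIP. The second part of \eqref{count} is \eqref{false}. For unit weights it gives $|\Lambda^\sharp|\le k+\beta^2k=k/c^2$.
\end{IEEEproof}

The same condition gives robust recovery. We denote its margin by $\Delta=c-\|\bm w_E\|_2/\Gamma\in(0,1]$.

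\begin{theorem}\label{T2}
Assume \eqref{model} with an arbitrary $\xh$ and $\|\bm z\|_{(N)}\le\epsilon$. If a set $E$ of size $k$ satisfies \eqref{cond}, then the output of FWP satisfies
\begin{align}\label{error}
\|\xs-\xh\|_2\le\frac{16}{\Delta\sqrt{1-\delta}}\left(\epsilon+\frac{5\,\|\xh_{E^c}\|_{\bm w,1}}{\Delta\,\Gamma}\right).
\end{align}
If $\supp(\xh)\subseteq E$, then also $\|\bm b-A\xs\|_2^2\le\|\bm z\|_2^2+4\epsilon^2/\Delta^2$.
\end{theorem}

\begin{remark}[\textbf{Error Estimate}]
We single out three cases.

\textbf{Case 1)}: Let $\|\bm z\|_2\le\epsilon$, and use \eqref{binary} under \eqref{condbinary}. Then $\Gamma$ is of order $\sqrt k$, and
\begin{align*}
\|\xh_{E^c}\|_{\bm w,1}=w\|\xh_{E^c}\|_1+(1-w)\|\xh_{K^c\cap E^c}\|_1.
\end{align*}
So \eqref{error} has the form obtained in \cite{WW} for \eqref{BPDN} with $\lambda=\epsilon/\sqrt k$, with different constants. Here no tuning to $\epsilon$ is required.

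\textbf{Case 2)}: Let $\bm z\sim\mathcal N(\bm0,\sigma^2I)$. A union bound over $T$ gives $\|\bm z\|_{(N)}=O(\sigma\sqrt{N\log(en/N)})$ with high probability. For unit weights, $N=tk$ and fixed $t,\delta$ satisfying \eqref{cond}, a $k$-sparse signal is therefore recovered with error $O(\sigma\sqrt{k\log(en/k)})$.

\textbf{Case 3)}: Let $\bm b$ be arbitrary, and use unit weights. Under \eqref{main},
\begin{align*}
\|\bm b-A\xs\|_2\le\frac{\sqrt5}{\Delta}\min_{\|\bm x\|_0\le k}\|\bm b-A\bm x\|_2.
\end{align*}
By \eqref{oracle}, the constant becomes $1$ after $j\ge\frac{1+\delta}{1-\delta}k$ iterations, provided $j+k\le N$. The usual bound for forward selection has an extra factor logarithmic in the accuracy \cite{SSZ}. The methods of \cite{LB,AS} avoid this factor by also removing indices.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
The output does not depend on $\epsilon$, so we may assume $\epsilon>0$ and pass to the limit. Put $a=\|\bm w_E\|_2$. Since $\gamma\le\Gamma$ and $\beta\le1/c$,
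\begin{align}\label{margin}
\gamma-\beta a=\frac{\Gamma^2-a^2/c^2}{\gamma+\beta a}\ge\Gamma-\frac ac=\frac{\Delta\Gamma}{c}.
\end{align}

\textbf{Step 1}: Suppose $\supp(\xh)\subseteq E$. Put $\tau_*=(1-\delta)(\gamma-\beta a)^2/\epsilon^2$, and let $j$ be the largest index with $\tau_j<\tau_*$. For $\tau<\tau_*$, the right-hand side of \eqref{false} is smaller than $\gamma$. As in the previous proof, it follows that $T=E\cup\Lambda_j$ has fewer than $N$ elements. In particular, $\Lambda_j\subseteq\Lambda^\sharp$.

Let $\bm x_*$ be the $j$th iterate and $\bm r_*$ its residual. We apply \eqref{oracle} at $\tau_*\in[\tau_j,\tau_{j+1}]$. With \eqref{margin} and $a\le c\Gamma$, this gives
\begin{align}\label{res}
\|\bm r_*\|_2^2-\|\bm z\|_2^2\le\frac{a^2\epsilon^2}{(1-\delta)^2(\gamma-\beta a)^2}\le\frac{(1+\delta)^2\epsilon^2}{\Delta^2}\le\frac{4\epsilon^2}{\Delta^2}.
\end{align}
Residual norms do not increase, so the last assertion of the theorem follows.

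The vector $\bm r_*-\bm z=A(\xh-\bm x_*)$ lies in the range of $P_T$. Hence \eqref{res} also holds with $P_T\bm r_*$ and $P_T\bm z$ in place of $\bm r_*$ and $\bm z$. Thus $\|P_T\bm r_*\|_2\le\sqrt5\,\epsilon/\Delta$, and
\begin{align*}
\|A(\xh-\bm x_*)\|_2&\le(1+\sqrt5)\epsilon/\Delta,\\
\|A(\xs-\bm x_*)\|_2&=\|P_{\Lambda^\sharp}\bm r_*\|_2\le\|A(\xh-\bm x_*)\|_2+\epsilon\le(2+\sqrt5)\epsilon/\Delta.
\end{align*}
Both $\xh-\bm x_*$ and $\xs-\bm x_*$ are $N$-sparse. The RIP and the triangle inequality give
\begin{align}\label{sparseerror}
\|\xs-\xh\|_2\le\frac{8\epsilon}{\Delta\sqrt{1-\delta}}.
\end{align}

\textbf{Step 2}: For a general $\xh$, put
\begin{align*}
\eta=\|\xh_{E^c}\|_{\bm w,1},\qquad\mu=\frac{4\eta}{(\Delta\Gamma)^2},\qquad E'=E\cup\{i:|\widehat x_i|>\mu w_i\}.
\end{align*}
If $\eta>0$, then $\|\bm w_{E'\setminus E}\|_2^2\le\eta/\mu=(\Delta\Gamma/2)^2$. If $\eta=0$, then $\bm w_{E'\setminus E}=\bm0$. In both cases $\|\bm w_{E'}\|_2\le(c-\Delta/2)\Gamma<\Gamma$, which forces $|E'|<N$. The minimum defining $\Gamma$ cannot decrease when $E$ is replaced by $E'$. So $E'$ satisfies \eqref{cond}, with $|E'|$ in place of $k$ and with margin at least $\Delta/2$.

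The remainder $\bm\zeta=\xh-\xh_{E'}$ satisfies $\|\bm\zeta\|_2\le\sqrt{\mu\eta}=2\eta/(\Delta\Gamma)$, and $w_i>0$ on its support. Sort this support by decreasing $|\zeta_i|/w_i$, and cut it into consecutive blocks $F_1,F_2,\dots$ of size $N-k$, the last possibly smaller. Let $\eta_l=\|\bm\zeta_{F_l}\|_{\bm w,1}$. For $l\ge2$, every ratio $|\zeta_i|/w_i$ in $F_l$ is at most $\eta_{l-1}/\|\bm w_{F_{l-1}}\|_2^2\le\eta_{l-1}/\gamma^2$. Hence $\|\bm\zeta_{F_l}\|_2\le\sqrt{\eta_{l-1}\eta_l}/\gamma$. As $\gamma\ge\Delta\Gamma$ by \eqref{margin},
\begin{align*}
\|A\bm\zeta\|_2\le\sqrt2\sum_l\|\bm\zeta_{F_l}\|_2\le\sqrt2\left(\|\bm\zeta\|_2+\frac\eta\gamma\right)\le\frac{3\sqrt2\,\eta}{\Delta\Gamma}.
\end{align*}
Now apply \eqref{sparseerror} to the signal $\xh_{E'}$ with noise $\bm z+A\bm\zeta$, and add $\|\bm\zeta\|_2$. This proves \eqref{error}.
\end{IEEEproof}

Next we show that no other deterministic way of selecting indices can do better.

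\begin{definition}
A \emph{selection rule} is a deterministic procedure that is given $A^\top\bm b$ and $\|\bm b\|_2$, selects indices one at a time, and is given $A^\top\bm a_i$ once it has selected $i$. It may depend on $n,k,N,\delta,K$ and $|K\cap\supp(\xh)|$, and its computing power is unrestricted. Its \emph{cost} is the number of distinct indices selected when these first include $\supp(\xh)$, and is infinite if this never happens.
\end{definition}

These data determine $A^\top(\bm b-A\bm x)$ for every $\bm x$ supported on the selected indices. So OMP, least angle regression, the homotopy method and FWP are selection rules, once a way of breaking ties is fixed. Methods that remove indices are charged once for each index they ever use.

\begin{theorem}\label{T3}
Fix $K$ and $k=k_1+k_2$ with $k_1\le|K|$. Let $\mathcal C$ be the least worst-case cost of a selection rule over all instances $\bm b=A\xh$ in which $\delta_N\le\delta$ and $\xh$ has exactly $k_1$ nonzero entries in $K$ and $k_2$ outside $K$.
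\begin{enumerate}
\item Let $K=\emptyset$. Then $\mathcal C<N$ if and only if $\delta<\sqrt{1-k/N}$, and in that case
\begin{align*}
\mathcal C=\left\lfloor\frac{k}{1-\delta^2}\right\rfloor.
\end{align*}
\item For general $K$, put
\begin{align*}
M=\left\lfloor\min\left\{|K|,\frac{k_1}{1-\delta^2}\right\}+\frac{k_2}{1-\delta^2}\right\rfloor.
\end{align*}
If $M<N$ and $n\ge|K|+\lfloor k_2/c^2\rfloor$, then $M-1\le\mathcal C\le M$. If in addition $k_1\ge(1-\delta^2)|K|$, then $\mathcal C=M$.
\end{enumerate}
FWP achieves the upper bounds.
\end{theorem}

\begin{remark}[\textbf{Weight Choice}]
Up to rounding, the PKSI saves exactly
\begin{align*}
\rho k\,\max\left\{\frac{\alpha}{1-\delta^2}-1,\,0\right\}
\end{align*}
selections. It is optimal, to within one selection, to take $w=0$ if $\alpha\ge1-\delta^2$ and $w=1$ otherwise. The break-even accuracy agrees with the familiar value $1/2$ of \cite{FMSY} only at $\delta=1/\sqrt2$. The lower bounds concern selection rules. They do not apply to randomized rules, or to algorithms that use $A$ in other ways.
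\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
\textbf{Step 1}: If $\lfloor k/c^2\rfloor<N$, then $k<c^2N$, and Theorem \ref{T1} with unit weights gives $\mathcal C\le\lfloor k/c^2\rfloor$. This is the upper bound in part 1, and also in part 2 when $k_1<c^2|K|$. If $k_1\ge c^2|K|$, use \eqref{binary} with $w=0$. Then $M<N$ gives $\Gamma^2\ge N-|K|>k_2/c^2$, which is \eqref{cond}. By \eqref{count}, at most $k_2+\beta^2k_2=k_2/c^2$ indices outside $K$ are selected. So the cost is at most $M$.

\textbf{Step 2}: For nonempty sets $S\subseteq B$, define
\begin{align}\label{gadget}
H_{B,S}=\frac{\bm1_B\bm1_B^\top}{|B|}-\frac{\bm1_S\bm1_S^\top}{|S|}.
\end{align}
This symmetric matrix has rank at most two and trace zero, and the trace of its square is $2(1-|S|/|B|)$. So its spectral norm is $\sqrt{1-|S|/|B|}$, which is at most $\delta$ exactly when $|B|\le|S|/c^2$. Moreover,
\begin{align}\label{hide}
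(I+H_{B,S})\bm1_S=\frac{|S|}{|B|}\bm1_B,\qquad(I+H_{B,S})\bm1_{\{i\}}=\bm1_{\{i\}}+\frac{\bm1_B}{|B|}\quad(i\in B\setminus S).
\end{align}
Neither right-hand side depends on the location of $S$ inside $B$.

\textbf{Step 3}: Fix $B_1\subseteq K$ and $B_2\subseteq K^c$ with $k_l\le|B_l|\le k_l/c^2$ for $l=1,2$, omitting a block when $k_l=0$. For $S_l\subseteq B_l$ of size $k_l$, consider
\begin{align*}
A=\left(I+H_{B_1,S_1}+H_{B_2,S_2}\right)^{1/2},\qquad\xh=\bm1_{S_1\cup S_2}.
\end{align*}
The blocks are disjoint, so $\delta_N\le\delta$. By \eqref{hide}, $A^\top\bm b$ and $\|\bm b\|_2^2=\langle\xh,A^\top\bm b\rangle$ do not depend on the choice of $S_1,S_2$. The same is true of $A^\top\bm a_i$ for $i\notin B_1\cup B_2$.

Run any selection rule. In each block $B_l$, answer the first $|B_l|-k_l$ distinct selections by the second formula in \eqref{hide}. Then let $S_l$ consist of the remaining $k_l$ indices, and answer later selections in $B_l$ accordingly. These later answers do not involve the other block. If the rule never makes that many selections in $B_l$, choose $S_l$ among the indices it never selects. In every case, all answers agree with one fixed instance. On that instance, the rule cannot cover $S_1\cup S_2$ without selecting all of $B_1\cup B_2$. Hence $\mathcal C\ge|B_1|+|B_2|$.

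For part 1, take $|B_2|=\min\{N,\lfloor k/c^2\rfloor\}$. For part 2, take $|B_1|=\min\{|K|,\lfloor k_1/c^2\rfloor\}$ and $|B_2|=\lfloor k_2/c^2\rfloor$. Their sum is at least $M-1$, and equals $M$ when $k_1\ge c^2|K|$.
\end{IEEEproof}

Finally, we return to the weighted BPDN. Its minimizer satisfies the bound \eqref{false} with $\tau=\lambda^{-2}$.

\begin{theorem}\label{T4}
Assume \eqref{model} with $\supp(\xh)\subseteq E$, $|E|=k$ and $\|\bm z\|_{(N)}\le\epsilon$. If \eqref{cond} holds and
\begin{align*}
\lambda>\lambda_*\triangleq\frac{\epsilon}{\sqrt{1-\delta}\,(\gamma-\beta\|\bm w_E\|_2)},
\end{align*}
then \eqref{BPDN} has a unique minimizer $\bm x_\lambda$. Its support $S$ satisfies $|E\cup S|<N$, and
\begin{align}\label{bpdnbounds}
\|\bm w_{S\setminus E}\|_2\le\beta\|\bm w_E\|_2+\frac{\epsilon}{\lambda\sqrt{1-\delta}},\qquad
\|\bm x_\lambda-\xh\|_2\le\frac{\lambda\|\bm w_E\|_2}{1-\delta}+\frac{\epsilon}{\sqrt{1-\delta}}.
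\end{align}
\end{theorem}

\begin{remark}[\textbf{Sparsity of the Minimizer}]
Support bounds of order $k$, with larger constants and under stronger conditions, are given in \cite{ZH,FTZ,Fou}. The continuation in $\lambda$ used below goes back to \cite{ZH}. For unit weights and $\bm z=\bm0$, Theorem \ref{T4} allows at most $\beta^2k$ false indices, for every $\lambda>0$.

Every positive integer $f<\beta^2k$ occurs. To see this, take $B=E\cup F$ with $F\subseteq E^c$ and $|F|=f$. Put $G=I+H_{B,E}$ and $\xh=\bm1_E$. Obtain $A$ from $G^{1/2}$ by dividing the columns in $F$ by $1-\varepsilon$, with $\varepsilon>0$ so small that $\delta_N\le\delta$. After rescaling the variables, \eqref{BPDN} has Gram matrix $G$ and weight $1-\varepsilon$ on $F$. Consider
\begin{align*}
\bm x=\bm1_E-\lambda G^{-1}(\bm1_B-\varepsilon\bm1_F)=\left(1-\lambda|B|/k\right)\bm1_E+\lambda\varepsilon G^{-1}\bm1_F.
\end{align*}
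By symmetry, its entries on $F$ equal $\lambda\varepsilon\bm1_F^\top G^{-1}\bm1_F/f>0$. For small $\lambda$ it is positive on all of $B$ and zero elsewhere, so it satisfies the optimality conditions.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{T4}]
By standard duality, minimizers exist, and they all have the same residual $\bm r_\lambda$. It equals $\lambda$ times the projection of $\bm b/\lambda$ onto $\{\bm p:|\bm a_i^\top\bm p|\le w_i\text{ for all }i\}$. So it is continuous in $\lambda$, and $\|\bm r_\lambda\|_2\le\|\bm b\|_2$. Put $\bm v=A^\top\bm r_\lambda$ and $Q_\lambda=\{i:|v_i|=\lambda w_i\}$. Every minimizer $\bm x$ is supported on $Q_\lambda$ and satisfies $v_ix_i\ge0$ for all $i$. Call $\lambda>\lambda_*$ \emph{good} if $|E\cup Q_\lambda|<N$.

\textbf{Step 1}: Suppose that $\lambda>\lambda_*$ and that some minimizer $\bm x$ has $|E\cup\supp(\bm x)|\le N$. Take any $T$ with $E\cup\supp(\bm x)\subseteq T\subseteq E\cup Q_\lambda$ and $|T|\le N$. Put $F=T\setminus E$ and $\bm g=\xh-\bm x$. Since $\langle\bm v_F,\bm g\rangle\le0$, \eqref{RIP} gives
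\begin{align*}
\left(\|\bm v_F\|_2^2+\|\bm v_E-\bm g\|_2^2\right)^{1/2}\le\|\bm v_T-\bm g\|_2\le\delta\|\bm g\|_2+\epsilon\sqrt{1+\delta}.
\end{align*}
By Lemma \ref{L2},
\begin{align}\label{wF}
\|\bm w_F\|_2\le\beta\|\bm w_E\|_2+\frac{\epsilon}{\lambda\sqrt{1-\delta}}<\gamma.
\end{align}
So no such $T$ has size $N$, which means that $\lambda$ is good.

\textbf{Step 2}: For large $\lambda$, the set $Q_\lambda$ consists of the indices of weight zero. Such $\lambda$ are good because $\gamma>0$. The good set is open by the continuity of $\bm r_\lambda$. It is also closed in $(\lambda_*,\infty)$. Indeed, along a convergent sequence of good values, the minimizers are bounded by the RIP. A limit point of them is a minimizer $\bm x$ with $|E\cup\supp(\bm x)|<N$, and Step 1 applies. Therefore every $\lambda>\lambda_*$ is good.

\textbf{Step 3}: The columns in $Q_\lambda$ are now linearly independent, so the minimizer is unique. The first bound in \eqref{bpdnbounds} is \eqref{wF} with $T=E\cup S$. For the second,
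\begin{align*}
\|A\bm g\|_2^2-\epsilon\|A\bm g\|_2\le\langle\bm v,\bm g\rangle\le\langle\bm v_E,\bm g\rangle\le\frac{\lambda\|\bm w_E\|_2}{\sqrt{1-\delta}}\|A\bm g\|_2,
\end{align*}
and $\|\bm g\|_2\le\|A\bm g\|_2/\sqrt{1-\delta}$ finishes the proof.
\end{IEEEproof}

\section{Conclusion}
This paper shows that the sharp RIC condition of $\ell_1$-minimization can be reached by adding one index at a time. Feeding the selected indices back into the weighted BPDN with fading weights gives a robust pursuit whose iterations are essentially as cheap as those of OMP. Its worst-case iteration count, $\lfloor k/(1-\delta_N^2)\rfloor$, is the least possible for a deterministic selection rule, and with PKSI it is optimal to within one iteration. Whether randomized rules can save a constant fraction of the false selections remains open.

\end{document}
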